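# WHERE LOGICS FOR GRAPH NEURAL NETWORKS END: A DICHOTOMY FOR INVARIANT POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) are usually ranked by the pairs of graphs they can tell apart. Such a ranking does not say whether any architecture, or any logic, expresses exactly the efficiently computable classifiers of a given level. For message passing, that is, for the Weisfeiler-Lehman (WL) test, Otto proved in 1997 that such a logic exists, and he left the higher levels open. We show that no higher level has one unless there is a complete disjoint NP pair, which is conjectured not to exist. It already suffices to extend the WL test with a single number: the homomorphism count of any fixed pattern that contains a cycle. Under the conjecture this gives a dichotomy. The WL test extended with a set of patterns of bounded treewidth has a logic for polynomial time if and only if all the patterns are forests. The obstruction arises even for first order classifiers. Unconditionally, we show that a logic for any one of these cyclic extensions would yield a logic for every polynomial-time graph invariant. Some complexity assumption is necessary, since all these logics exist if there is a p-optimal proof system.

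## 1 INTRODUCTION

Message passing GNNs distinguish the same graphs as the WL test (Morris et al., 2019; Xu et al., 2019). Many architectures have been designed to pass this bound by counting small patterns, marking nodes, or computing features for tuples. Each is normally analyzed by identifying the equivalence relation that it induces on graphs.

Barceló et al. (2020) observed that this relation does not tell us which *classifiers* an architecture captures, and they proposed to describe those classifiers by a logic. They characterized the first order (FO) classifiers of GNNs without readout, proved that GNNs with readout capture the two-variable counting logic $\mathrm{FOC}_2$, and asked how the picture extends to higher-order GNNs and $\mathrm{FOC}_k$. We now know that GNNs with readout capture FO classifiers outside $\mathrm{FOC}_2$ (Hauke & Wałęga, 2026; Funk & Kojelis, 2026).

Message passing nevertheless has a complete description once we leave FO. Otto (1997) gave a logic that expresses exactly the WL-invariant classifiers computable in polynomial time. Rosenbluth & Grohe (2025) showed that recurrent GNNs with readout compute all of them with polynomial overhead. The WL test is thus more than an upper bound: one formalism attains everything that the test permits, and does so efficiently.

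We ask whether this remains possible for the stronger equivalences used in GNN design. For $\mathrm{FOC}_k$ with $k\ge3$, this is the capturing problem left open by Otto. It concerns all possible logics and architectures, so it cannot be settled by finding a weakness in a particular one. Our contributions are as follows.

- We consider any equivalence that refines the WL test, determines the count of some cyclic pattern, and is bounded by some $\mathrm{FOC}_k$. We prove that it has no logic for polynomial time unless there is a complete disjoint NP pair. This holds even if the logic only has to express the invariant FO classifiers.
- We prove, without assumptions, that each of these capturing problems is universal. Solving one of them solves the capturing problem for every polynomial-time graph invariant.
- We derive a dichotomy for all sets of patterns of bounded treewidth, in which the forests are exactly the positive case.

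## 2 GRAPH NEURAL NETWORKS AND THEIR EQUIVALENCES

Graphs are finite, simple and undirected, and their nodes are colored from a fixed set of six colors. We study Boolean graph classifiers, which can be viewed as node classifiers that give the same answer at all nodes. A classifier is *logical* if it is defined by an FO sentence. It is *invariant* under an equivalence if it gives equivalent graphs the same answer.

An *aggregate-combine-readout GNN* (ACR-GNN) applies a fixed number of layers

$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\ \mathrm{AGG}^{(i)}\{\!\!\{\boldsymbol x_u^{(i-1)}\mid u\in\mathcal N(v)\}\!\!\},\ \mathrm{READ}^{(i)}\{\!\!\{\boldsymbol x_u^{(i-1)}\mid u\in G\}\!\!\}\Big),\tag{1}$$

followed by a classification function. In one round of the WL test, each node replaces its color by the pair formed by that color and the multiset of its neighbors' colors.

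We write $G\equiv_kH$ if $G$ and $H$ satisfy the same sentences of $\mathrm{FOC}_k$, the $k$-variable logic with counting quantifiers. Then $\equiv_2$ is indistinguishability by the WL test, and $\equiv_k$ is indistinguishability by its $(k-1)$-dimensional version (Cai et al., 1992).

A *pattern* is an uncolored graph $F$. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$, ignoring colors. If $F$ has $\nu$ nodes, we write $G\approx_FH$ when $\hom(F,G)=\hom(F,H)$ and the two graphs have the same multiset of colors after $2\nu+4$ rounds of the WL test. Every $\approx_F$-invariant classifier is captured by an ACR-GNN whose classification function also receives the number $\hom(F,G)$. One simply takes injective functions in Equation (1), as in Barceló et al. (2020, Theorem 5.2).

**Definition 2.1.** *An equivalence $\equiv$ on graphs is* intermediate *if there are a number $k$ and a pattern $F$ containing a cycle such that*

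$$G\equiv_kH\ \Longrightarrow\ G\equiv H\ \Longrightarrow\ G\approx_FH.$$

The relation $\equiv_k$ determines $\hom(F,\cdot)$ whenever $F$ has treewidth less than $k$ (Dvořák, 2010). Hence $\approx_F$ is intermediate for every $F$ containing a cycle, and $\equiv_k$ is intermediate for every $k\ge3$. Further examples are the equivalences induced by the higher-order networks of Maron et al. (2019), by node-marking subgraph GNNs (Frasca et al., 2022), and by GNNs with finitely many local pattern counts, at least one of them cyclic (Barceló et al., 2021).

## 3 LOGICS FOR INVARIANT POLYNOMIAL TIME

### 3.1 SOUND AND COMPLETE FAMILIES

To speak about all logics at once, we keep only their evaluation algorithms, following Gurevich (1988) and Otto (1997). A *family* is a recursively enumerable set of Turing machines that take graphs as input. It is *sound* for $\equiv$ if no member accepts a graph and rejects an equivalent one.

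**Definition 3.1.** *A* logic for $\equiv$ *is a family of polynomial-time machines that is sound for $\equiv$ and contains a machine for every $\equiv$-invariant polynomial-time classifier.*

Every language with a decidable syntax and an effective evaluation procedure gives a family. So does every GNN architecture whose models have finite descriptions and can be evaluated.

**Proposition 3.2 (Otto, 1997).** *There is a logic for $\equiv_2$.*

A *polynomial-time invariant* is a polynomial-time function $I$ on graphs that is constant on isomorphism classes and determines the number of nodes. A logic for $I$ is a logic for the equivalence $I(G)=I(H)$. Each $\approx_F$ arises from such an invariant.

### 3.2 DISJOINT NP PAIRS

A *disjoint NP pair* is a pair $(L_0,L_1)$ of disjoint languages in NP. It is *complete* if, for every such pair $(L'_0,L'_1)$, some polynomial-time function maps $L'_0$ into $L_0$ and $L'_1$ into $L_1$. Razborov (1994) asked whether a complete pair exists. That none does is one of the main conjectures of proof complexity (Pudlák, 2017), and it holds relative to an oracle (Glaßer et al., 2004).

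A propositional proof system is *p-optimal* if proofs in any other system can be translated into it in polynomial time. In such a system, every polynomial-time constructible sequence of tautologies has polynomial-time constructible proofs (Krajíček & Pudlák, 1989).

## 4 HIDING A WITNESS IN A GRAPH

A *verifier* is a machine $V$ with a polynomial clock that reads strings $x$ and $y$, where $|y|$ is a given polynomial in $|x|$, and outputs $0$, $1$ or $\bot$. We call $y$ a *witness* for $x$ if $V(x,y)\ne\bot$. The verifier is *consistent* if all witnesses for the same $x$ produce the same output. Consistent verifiers describe exactly the disjoint NP pairs.

**Proposition 4.1.** *Fix $k$ and a pattern $F$ containing a cycle. From a verifier $V$ one can effectively obtain a polynomial-time algorithm that maps each $x$ and each witness $y$ for $x$ to a graph $G_V(x,y)$, such that:*

*(a) $G_V(x,y)\equiv_kG_V(x,y')$ for all witnesses $y,y'$ for $x$.*

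*If $V$ is consistent, there is also an FO sentence $\varphi_V$ such that:*

*(b) $G_V(x,y)\models\varphi_V$ if and only if $V(x,y)=1$;*

*(c) $\varphi_V$ is $\approx_F$-invariant over all graphs.*

So the weak equivalence $\approx_F$ certifies that a graph contains a witness, while the strong equivalence $\equiv_k$ does not reveal which one.

The construction has two parts. In the first, we split the witness into $2k+1$ shares and express its correctness by equations that each involve two shares. A group acts on the sharings, and the graph displays all local images of one sharing under this group. This extends the construction of Cai et al. (1992) from linear to quadratic equations, at the price of a noncommutative group. The result is a diagram of small sets and maps, in which some cycles of maps must commute and some permutations must have no fixed point.

In the second part, we certify all these conditions by the single number $\hom(F,G)$. Each cycle that must commute is covered by so many copies of $F$ that one failure causes a loss that nothing else can make up. Once these cycles commute, fixed points can only increase the count, so the exact count rules them out as well. Complete proofs of this and the remaining statements are in the Appendix.

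## 5 LOGICS BEYOND MESSAGE PASSING

### 5.1 THE OBSTRUCTION

**Theorem 5.1.** *Let $F$ contain a cycle and let $k$ be arbitrary. Suppose that a family is sound for $\equiv_k$, and that each $\approx_F$-invariant logical classifier is decided in polynomial time by one of its members. Then there is a complete disjoint NP pair. In particular, such a pair exists if some intermediate equivalence has a logic.*

The hypothesis asks little of the family. It may use any fixed WL dimension, and it may contain slow or non-halting members. It only has to handle FO classifiers that an ACR-GNN with one additional number already captures. The idea of the proof is that soundness and Proposition 4.1(a) turn each member into pairs that are guaranteed to be disjoint. Parts (b) and (c) then show that every disjoint NP pair arises in this way.

### 5.2 UNIVERSALITY

The same construction shows that the choice of the intermediate equivalence hardly matters.

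**Theorem 5.2.** *The following are equivalent.*

1. *Some intermediate equivalence has a logic.*
2. *For some $k$ and some $F$ containing a cycle, there is a family of polynomial-time machines that is sound for $\equiv_k$ and decides all $\approx_F$-invariant logical classifiers.*
3. *Every polynomial-time invariant has a logic.*

*These statements hold if there is a p-optimal proof system, and they fail if there is no complete disjoint NP pair.*

A p-optimal proof system exists if $\mathrm P=\mathrm{NP}$. Refuting the statements unconditionally would therefore separate P from NP.

### 5.3 A DICHOTOMY FOR PATTERN COUNTS

For a set $\mathcal F$ of patterns, write $G\equiv_{\mathcal F}H$ if $G\equiv_2H$ and $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$.

**Corollary 5.3.** *Assume that there is no complete disjoint NP pair, and let $\mathcal F$ be any set of patterns of bounded treewidth. Then $\equiv_{\mathcal F}$ has a logic if and only if every pattern in $\mathcal F$ is a forest. Likewise, for $k\ge2$, the equivalence $\equiv_k$ has a logic if and only if $k=2$.*

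Indeed, if all patterns are forests, then $\equiv_{\mathcal F}$ equals $\equiv_2$ by Dvořák's theorem, and Proposition 3.2 applies. Otherwise $\equiv_{\mathcal F}$ is intermediate, and Theorem 5.1 applies.

## 6 FINAL REMARKS

Under a standard conjecture, gaining distinguishing power has a cost. As soon as one cyclic pattern can be counted, every architecture of bounded WL dimension misses, or computes only slowly, an FO classifier that lies within its own distinguishing power.

The closest earlier work concerns canonization. Otto (1997) obtains his logic by reconstructing a graph from its WL invariant, and Kiefer et al. (2015) give a linear-time reconstruction. Grohe (1997) proved hardness of canonization for finite-variable logics without counting. Hardness of canonization blocks one method of building a logic, whereas Theorem 5.1 applies to every method. Grohe (2024) describes bounded-depth GNN families by a counting logic; our question starts from the invariance and ranges over all architectures.

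Several ingredients have earlier sources. Using p-optimal proof systems to build logics is due to Chen & Flum (2010). Proposition 4.1(a) is an analogue of witness indistinguishability (Feige & Shamir, 1990), and checking a shared witness through pairs of views follows Ishai et al. (2007). The random spokes in Appendix B adapt the cone argument for coboundary expansion (Gromov, 2010).

Two questions remain. One is to close the gap between the two complexity hypotheses in Theorem 5.2. The other concerns patterns of unbounded treewidth. When $\mathcal F$ contains all patterns, $\equiv_{\mathcal F}$ is isomorphism on uncolored graphs, and one arrives at Gurevich's question of a logic for polynomial time. Our results do not decide that question.

# APPENDIX

Appendices A and B develop the two parts of the construction, and Appendix C combines them. Throughout, $k$ and $F$ are fixed, and *bounded* means bounded in terms of $k$ and $F$ alone.

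## A DIAGRAMS FOR QUADRATIC SYSTEMS

Arithmetic in this appendix is over $\mathbb F_2$. A *quadratic system* has variables $w_u$ for $u\in U$, where $1\in U$, and equations $\beta_s(w,w)=t_s$ for $s\in S$. Each $\beta_s$ is a bilinear form that involves only the variables in a set $U_s$ of size at most three. We collect the forms into a bilinear map $\beta:\mathbb F_2^U\times\mathbb F_2^U\to\mathbb F_2^S$, so that the system reads $\beta(w,w)=t$.

### A.1 TRANSCRIPTS

Let $m=2k+1$. The letters $i,j$ range over $[m]$, and $e,f$ range over two-element subsets of $[m]$. A *transcript* $\pi=(a,c,d)$ consists of vectors $a_i\in\mathbb F_2^U$ and $c_{e,j},d_{i,f}\in\mathbb F_2^S$. It is *valid* if, for all $i,j$,

$$\beta(a_i,a_j)+\sum_{e\ni i}c_{e,j}+\sum_{f\ni j}d_{i,f}=t.\tag{2}$$

A solution $w$ gives the valid transcript $\pi_w$ with all $a_i=w$ and $c=d=0$. Conversely, if $\pi$ is valid, then $\sum_ia_i$ is a solution. To see this, sum (2) over $i,j$, using that $m$ is odd and that every $c_{e,j}$ and $d_{i,f}$ occurs twice.

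Let $\Gamma$ consist of the pairs $(g,z)$ with $g_e\in\mathbb F_2^U$ and $z_{e,f}\in\mathbb F_2^S$. By bilinearity it is a group under

$$(g',z')(g,z)=\big(g'+g,\ (z'_{e,f}+z_{e,f}+\beta(g'_e,g_f))_{e,f}\big).$$

The element $(g,z)$ sends $(a,c,d)$ to $(\hat a,\hat c,\hat d)$, where

$$\hat a_i=a_i+\sum_{e\ni i}g_e,\qquad \hat c_{e,j}=c_{e,j}+\beta(g_e,a_j)+\sum_{f\ni j}z_{e,f},\qquad \hat d_{i,f}=d_{i,f}+\beta(\hat a_i,g_f)+\sum_{e\ni i}z_{e,f}.\tag{3}$$

This is a group action. Indeed, if we next apply $(g',z')$ and obtain shares $\tilde a_i$, then

$$\beta(g_e,a_j)+\beta(g'_e,\hat a_j)=\beta(g_e+g'_e,a_j)+\sum_{f\ni j}\beta(g'_e,g_f),$$

$$\beta(\hat a_i,g_f)+\beta(\tilde a_i,g'_f)=\beta(\tilde a_i,g_f+g'_f)+\sum_{e\ni i}\beta(g'_e,g_f).$$

The action preserves validity. In (2) the $z$-terms cancel, and the two sums together change by $\beta(\hat a_i+a_i,a_j)+\beta(\hat a_i,\hat a_j+a_j)=\beta(a_i,a_j)+\beta(\hat a_i,\hat a_j)$.

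The scalar coordinates of $\Gamma$ are the *$g$-coordinates* $g_{e,u}$ and the *$z$-coordinates* $z_{e,f,s}$. A set $R$ of coordinates is *closed* if $z_{e,f,s}\in R$ implies $g_{e,u},g_{f,u}\in R$ for all $u\in U_s$. Restriction to a closed set $R$ is a homomorphism onto a group $\Gamma_R$ of size $2^{|R|}$. We write $\langle\xi\rangle$ for the least closed set containing the coordinate $\xi$.

For $I\subseteq[m]$, define two sets of coordinates:

- $R(I)$ consists of the coordinates of all $g_e$ and $z_{e,f}$ such that $e$ and $f$ meet $I$.
- $\Pi(I)$ consists of the coordinates of all $a_i$, $c_{e,j}$ and $d_{i,f}$ such that $i,j\in I$ and $e,f$ meet $I$.

By (3), the restriction of $\gamma\pi$ to $\Pi(I)$ depends only on $\gamma|_{R(I)}$ and $\pi|_{\Pi(I)}$.

**Lemma A.1.** *Let $I\subseteq J\subsetneq[m]$, and let $\pi,\pi'$ be valid transcripts that agree on $\Pi(I)$. There is a $\delta\in\Gamma$ that vanishes on $R(I)$ and such that $\delta\pi$ and $\pi'$ agree on $\Pi(J)$.*

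*Proof.* Pick $q\notin J$. First apply the element with $g_{\{i,q\}}=a_i+a'_i$ for $i\in J$ and all other entries zero. It vanishes on $R(I)$. We may therefore assume that $a_i=a'_i$ for all $i\in J$.

Put $C=c+c'$ and $D=d+d'$. By (2), for $i,j\in J$ we can define

$$W_{ij}=\sum_{e\ni i}C_{e,j}=\sum_{f\ni j}D_{i,f}.$$

Let $z_{e,f}$ be the sum of those of the following terms that apply:

- $C_{e,j}$, if $f=\{j,q\}$ with $j\in J$;
- $D_{i,f}$, if $e=\{i,q\}$ with $i\in J$;
- $W_{ij}$, if both conditions hold.

For $j\in J$ we get $\sum_{f\ni j}z_{e,f}=C_{e,j}$, because the contributions of the last two terms cancel. Symmetrically, $\sum_{e\ni i}z_{e,f}=D_{i,f}$ for $i\in J$. If $e$ and $f$ both meet $I$, then the indices $i,j$ in the applicable terms lie in $I$, and these terms are zero. Thus $(0,z)$ has the required properties. ∎

### A.2 THE DIAGRAM

The *diagram* of the system has three kinds of *classes*. Each class $A$ has a closed set $R_A$ and the *size* $n_A=2^{|R_A|}$, which is bounded.

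- For each coordinate $\xi$ of $\Gamma$, there is a *basic class* $[\xi]$ with the set $\langle\xi\rangle$.
- For each coordinate $\mu$ of transcripts, there is a *value class* $[\mu]$. The sets for $a_{i,u}$, $c_{e,j,s}$ and $d_{i,f,s}$ are $\{g_{e,u}\mid e\ni i\}$, $\bigcup_{f\ni j}\langle z_{e,f,s}\rangle$ and $\bigcup_{e\ni i}\langle z_{e,f,s}\rangle$, respectively.
- For all $i,j,s$, there is a *test class* $[i,j,s]$ with the set $\bigcup_{e\ni i,\,f\ni j}\langle z_{e,f,s}\rangle$.

There is an *arrow* $A\to[\xi]$ whenever $\xi\in R_A$ and $A\ne[\xi]$. There is also an arrow $[i,j,s]\to[\mu]$ for each $\mu$ that occurs in coordinate $s$ of Equation (2). An arrow $A\to B$ implies $R_A\supsetneq R_B$.

A map between finite sets is *regular* if it is onto and all its fibers have the same size. A *model* of the diagram consists of sets $X_A$ of size $n_A$, regular maps $p_{AB}:X_A\to X_B$ for the arrows, permutations $\sigma_{A,\xi}$ of $X_A$ for $\xi\in R_A$, and a bit for each element of each value class. We abbreviate $p_{A[\xi]}$ to $p_\xi$, which is the identity when $A=[\xi]$, and $\sigma_{[\xi],\xi}$ to $\sigma_\xi$. A model must satisfy the following conditions.

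- **(M1)** $p_{BC}\,p_{AB}=p_{AC}$ whenever the three arrows exist.
- **(M2)** Let $A\to[\zeta]$ be an arrow and let $\xi\in R_A$. If $\zeta=\xi$, then $p_\xi\sigma_{A,\xi}=\sigma_\xi p_\xi$. If $\zeta\neq\xi$, and $\zeta$ is a $g$-coordinate or $\xi$ is a $z$-coordinate, then $p_\zeta\sigma_{A,\xi}=p_\zeta$.
- **(M3)** $\sigma_\xi^2$ is the identity.
- **(M4)** $\sigma_\xi$ has no fixed point.
- **(M5)** For each element of $X_{[i,j,s]}$, the bits of its images in the value classes satisfy coordinate $s$ of (2).

A valid transcript $\pi$ gives the *standard model*. Here $X_A=\Gamma_{R_A}$, the maps $p_{AB}$ are restrictions, and $\sigma_{A,\xi}$ is left multiplication by the element whose only nonzero coordinate is $\xi$. The bit of $\eta\in X_{[\mu]}$ is $(\eta\pi)_\mu$, which is well defined by (3).

Conditions (M1)–(M4) hold because this left multiplication flips $\xi$, changes no other $g$-coordinate, and changes nothing else at all when $\xi$ is a $z$-coordinate. Condition (M5) holds because the action preserves validity. Only the bits depend on $\pi$.

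A *selection* on a closed set $R$ chooses $v_\xi\in X_{[\xi]}$ for every $\xi\in R$, such that $p_\zeta(v_\xi)=v_\zeta$ whenever $\zeta\in\langle\xi\rangle$.

**Lemma A.2.** *In any model, every choice of elements for the $g$-coordinates extends to a selection on all coordinates. Given such a selection, each class $A$ has exactly one element $v_A$ with $p_\xi(v_A)=v_\xi$ for all $\xi\in R_A$. The bits of the elements $v_{[\mu]}$ form a valid transcript.*

*Proof.* The class of a $g$-coordinate has two elements. By (M2) and (M4), the permutations $\sigma_{A,\xi}$ let us change the images of an element of $X_A$ in these classes one at a time. So every combination of such images occurs.

Let $\xi$ be a $z$-coordinate. The permutation $\sigma_\xi$ preserves these images and has no fixed point, so each combination occurs at least twice in $X_{[\xi]}$. By counting, it occurs exactly twice, and $\sigma_\xi$ swaps the two elements. This proves the first claim. It also shows that there are $2^{|R|}$ selections on a closed set $R$.

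By (M1), each element of $X_A$ induces a selection on $R_A$. Every selection is induced: first adjust the $g$-coordinates, and then adjust each $z$-coordinate $\xi$ using $\sigma_{A,\xi}$, which preserves all other images. Since $|X_A|=2^{|R_A|}$, the element $v_A$ is unique.

By (M1) and uniqueness, $p_{AB}(v_A)=v_B$ for each arrow from a test class to a value class. Condition (M5) now gives (2). ∎

## B CERTIFYING A DIAGRAM WITH ONE PATTERN COUNT

Let $F$ have $\nu$ nodes. Fix a cycle $C_F$ in $F$, of length $\lambda$, where $\lambda$ is odd if $F$ is not bipartite. Fix an edge $e^*$ of $C_F$, and put $L=\nu+1$.

### B.1 SCHEMES AND FILLINGS

A *scheme* is a simple graph whose vertices, again called classes, have sizes $n_A$ that are powers of two. A *filling* assigns to the classes disjoint sets $X_A$ of these sizes, and to each edge a regular map from the larger set to the smaller one. For equal sizes this map is a bijection, which we use in both directions. We view a filling as a graph in which every element is adjacent to its images.

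For a homomorphism $h$ from $F$ to the scheme, a *lift* of $h$ is a homomorphism to the filling that sends each node $v$ into $X_{h(v)}$. Thus $\hom(F,\cdot)=\sum_h\mathrm{lifts}(h)$.

A subgraph of the scheme is *flat* in a filling if the elements of each of its classes $A$ can be named by the binary strings of length $\log_2n_A$ so that all its maps are truncations to prefixes. Let $M(h)$ be the number of lifts of $h$ when the whole scheme is flat. Clearly $\mathrm{lifts}(h)=M(h)$ whenever the image of $h$ is flat.

**Lemma B.1.** *In every filling, $\mathrm{lifts}(h)\le M(h)$. If equality holds, then for each node $v$ of $F$, every element of $X_{h(v)}$ is the image of $v$ under some lift.*

*Proof.* Give each edge $uv$ of $F$ the weight $\min(n_{h(u)},n_{h(v)})$, and take a spanning forest of maximum weight. By regularity, in every filling the number of lifts of this forest is $\prod_vn_{h(v)}$ divided by the product of its edge weights. These lifts send $v$ to every element of $X_{h(v)}$.

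Now let the scheme be flat, and let $uv$ be an edge of weight $\omega$ outside the forest. All edges on the forest path from $u$ to $v$ have weight at least $\omega$. So in any lift of the forest, the names at $u$ and $v$ share their first $\log_2\omega$ bits, and the two elements are adjacent. Hence $M(h)$ equals the number of lifts of the forest, and both claims follow. ∎

### B.2 THE SCHEME OF A DIAGRAM

**The base.** Start with the classes of the diagram and add the following.

- For each arrow $A\to B$, add a path of $2L$ edges from $A$ to $B$. Its first $L+1$ classes have size $n_A$, and the others have size $n_B$.
- For each $\sigma_{A,\xi}$ with $A\ne[\xi]$, add a cycle of length $2L$ through $A$, with classes of size $n_A$.
- For each $\sigma_\xi$, add a *special copy* of $F$ with classes of size $n_{[\xi]}$, identifying one node of $C_F$ with $[\xi]$.

The base is bipartite if $F$ is. In a filling, composing the maps along these paths, along these cycles, and around the copies of $C_F$ defines maps $p_{AB}$, $\sigma_{A,\xi}$ and $\sigma_\xi$.

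**The cylinders.** Each equation in (M1)–(M3) gives a closed walk in the base, which follows one side of the equation and returns along the other. We take these walks, together with all cycles of $F-e^*$ in all special copies. Their lengths are bounded.

For each such walk $(A_i)_{i\in\mathbb Z_r}$, add classes $(i,j)$ of size $n_{A_i}$ for $1\le j\le L$, and let $(i,0)=A_i$. Join $(i,j)$ to $(i+1,j)$ and to $(i,j-1)$. The *faces* of this cylinder are its squares and its top cycle, at level $L$. All classes introduced so far are called *thin*.

**The heavy classes.** Let $K$ be a parameter. For each face, add $2K$ *heavy* classes whose size is the largest size on the face.

- If $F$ is not bipartite, join them to each other and to all classes of the face.
- If $F$ is bipartite, the face is an even cycle. Put $K$ heavy classes on each side of its bipartition, and join each of them to all classes of the face and all its heavy classes on the opposite side.

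**The singletons.** Let $\ell$ be an upper bound on the number of thin classes and on the number of faces. We allow up to $9K\ell$ further classes of size one, with arbitrary edges to each other and to the other classes. The scheme then has at most $12K\ell$ classes.

We will use the following criterion twice.

**Observation B.2.** *Take a face with some of its heavy classes, and a set $X$ whose size is the largest size on the face. If there are regular maps $X\to X_A$ to these classes that commute with all edges between them, then this subgraph is flat.*

Indeed, a face has at most three sizes, the classes of one size form an arc, and any two of these arcs are adjacent. So the partitions of $X$ induced by the maps agree for equal sizes and are nested otherwise. Nested partitions into equal parts can be named by prefixes.

Call a filling *good* if it satisfies the following conditions.

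- **(G1)** Each face together with any set of at most $\nu$ of its heavy classes is flat.
- **(G2)** No $\sigma_\xi$ has a fixed point.

Under (G1), the vertical bijections of a cylinder transport the maps along its walk to the flat top cycle. Hence (G1) implies (M1)–(M3). It also implies that the maps around every cycle of $F-e^*$ in a special copy compose to the identity.

Conversely, every model gives a good filling. Place $p_{AB}$ on the edge of its path where the size changes. Place each permutation on one edge of its cycle, using $e^*$ for $\sigma_\xi$. Place identities on the other base edges and on the vertical edges, and repeat the base maps at every level. Finally, let the heavy classes of a face be copies of one of its largest classes, joined to each other by identities and to the face by composing maps along it. These composites are well defined by (M1)–(M3), so Observation B.2 gives (G1).

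### B.3 COUNTING HOMOMORPHISMS

**Lemma B.3.** *Each homomorphism $h$ from $F$ to the scheme has an associated list $\xi_1,\dots,\xi_b$ of coordinates such that, in every filling satisfying (G1),*

$$\mathrm{lifts}(h)=M(h)\prod_{i=1}^b\frac{\mathrm{fix}(\sigma_{\xi_i})}{n_{[\xi_i]}},$$

*where $\mathrm{fix}$ counts fixed points. If the list is nonempty, then $h$ maps at least three nodes to thin classes. The embedding of $F$ as the special copy for $\xi$ has the list $(\xi)$.*

*Proof.* Edges to singletons impose no constraint on a lift. So both $\mathrm{lifts}(h)$ and $M(h)$ factor over the components $F'$ that remain after deleting the nodes mapped to singletons. Fix such an $F'$, and discard all heavy classes outside its image.

Regard the heavy classes of a square as belonging to the column of its larger side, breaking ties by a fixed orientation of the base. By (G1), the sets in each column can be identified so that edges inside a column are identities. All edges between two consecutive columns then carry the map of the corresponding base edge.

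*Case 1: the image of $F'$ contains no base class.* Then it lies in one cylinder. A flat naming of the top face and its remaining heavy classes extends along the columns, so the image is flat.

*Case 2: the image contains a base class.* As $L>\nu$, it contains no heavy class of a top face. Project it along the columns to a connected subgraph $Q$ of the base, which has at most $\nu$ classes.

If $Q$ contains an edge where the size changes, then $Q$ is a path with only one such edge, and the image is flat. Otherwise all its sizes are equal, and $Q$ is a tree or lies within one special copy with paths attached. Cycles of $F-e^*$ compose to the identity. We can therefore name the elements so that all edges of $Q$ are identities, except possibly $e^*$, which carries the involution $\sigma_\xi$.

Call $F'$ *twisted* if the projection of one of its cycles traverses $e^*$ an odd number of times. This depends only on $h$. A twisted component has $\mathrm{fix}(\sigma_\xi)$ lifts, compared with $n_{[\xi]}$ in a flat filling. An untwisted component has as many lifts as in a flat filling. Listing $\xi$ for each twisted component proves the formula and the last claim.

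Finally, cut a cycle that witnesses twisting at its nodes mapped to thin classes. Each segment is a single edge or runs through the heavy classes of one square. It traverses $e^*$ an odd number of times exactly when its ends project to the two different ends of $e^*$. With at most two cut points, the total number of traversals would be even. ∎

**Lemma B.4.** *There is a constant $\kappa$ such that, for $K=\kappa\ell^\nu$, the following holds. For each scheme as above there is a number $T$ such that a filling is good if and only if it receives exactly $T$ homomorphisms from $F$.*

*Proof.* Let $T$ be the sum of $M(h)$ over the homomorphisms with an empty list, and let $\Delta$ be the sum over the others. By Lemma B.3, a good filling receives $T$ homomorphisms. The same lemma, with the fact that sizes are bounded, gives

$$\Delta=O\big(\ell^3(12K\ell)^{\nu-3}\big)=O(\ell^\nu K^{\nu-3}).$$

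Now take any filling that receives $T$ homomorphisms. Call $h$ *deficient* if $\mathrm{lifts}(h)<M(h)$. By Lemma B.1, at most $\Delta$ homomorphisms are deficient.

To prove (G1), let $\Sigma$ consist of a face and at most $\nu$ of its heavy classes. Choose a further heavy class $Z$ of this face. For each $A\in\Sigma$, choose a path, called a *spoke*, from $Z$ to $A$ through further heavy classes.

- If $F$ is not bipartite, all spokes have length $(\lambda-1)/2$.
- If $F$ is bipartite, the spokes to one side have length $\lambda/2$ and those to the other side have length $\lambda/2-1$. The side of $Z$ is chosen accordingly.

Each edge $AB$ within $\Sigma$ forms a cycle of length $\lambda$ with its two spokes. Map $C_F$ onto this cycle, sending $e^*$ to $AB$. Send the other nodes of $F$ to further heavy classes, respecting sides in the bipartite case. This gives a homomorphism $h_{AB}$.

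Choose all these further classes uniformly at random, distinct from each other and from $\Sigma$. There are boundedly many of them. For large $\kappa$, each $h_{AB}$ is uniformly distributed over at least $(K/2)^{\nu-2}$ homomorphisms. It is thus deficient with probability $O(\ell^\nu/K)=O(1/\kappa)$. Since $\Sigma$ has boundedly many edges, for large $\kappa$ there is a choice in which no $h_{AB}$ is deficient.

Fix this choice. The spokes define regular maps $X_Z\to X_A$ for $A\in\Sigma$. By Lemma B.1, each element of $X_Z$ occurs in a lift of $h_{AB}$, so its images in $X_A$ and $X_B$ are adjacent. Observation B.2 shows that $\Sigma$ is flat, which proves (G1).

Lemma B.3 now applies. The homomorphisms with an empty list already contribute $T$, so the others contribute nothing. Applying this to the embedding of each special copy gives (G2). ∎

## C PROOF OF PROPOSITION 4.1

**The system.** Given $V$ and $x$, build a NAND circuit of polynomial size that checks $V(x,y)=w_1$, with inputs $y$ and $w_1$. Introduce a variable for each input and each gate. Express a gate by an equation $w_uw_{u'}+w_{u''}^2=1$, and a required value by an equation $w_u^2=t$.

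Every witness $y$ gives a solution $w(y)$ of this quadratic system. Every solution satisfies $w_1=V(x,y)$ for some witness $y$. The thin part of the associated scheme is computable from $x$ in polynomial time, together with its faces, paths and tests.

**The ruler.** Let $\mathrm{str}(x)$ be a binary string ending in $1$ that lists $x$, tables describing this thin part, and the computation table of the machine that produces them. Computation tables can be checked locally. So, with a standard layout, the set of these strings is definable in FO with order and the BIT predicate, and the tables can be read in this logic, which also defines addition and multiplication (see Immerman, 1999).

Put $\ell=|\mathrm{str}(x)|$ and $K=\kappa\ell^\nu$. Pad the string with zeros to length $(2K+1)\ell$. The *ruler* has three nodes $r_i,r'_i,r''_i$ for each position $i$. Two colors record the bit of the string at $r_i$, and two more mark the nodes $r'_i$ and $r''_i$. Its edges are:

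- $r_ir'_j$ for $j\le i$;
- $r'_jr''_j$ for all $j$;
- $r_ir''_j$ when bit $j$ of $i$ is $1$.

Number the thin classes, and separately the faces, from $1$. Give the $j$-th heavy class of face $i$ the number $j\ell+i$. Join all elements of the class numbered $i$ to $r_i$. The ruler nodes are the singletons of the scheme.

The last two colors record the bits of the remaining nodes; outside the value classes these bits play no role. Let $\mathcal K_x$ be the class of graphs isomorphic to a good filling of this scheme, colored in this way, that satisfies (M5). Each graph in $\mathcal K_x$ induces a model of the diagram.

We define $G_V(x,y)\in\mathcal K_x$ to be the filling obtained from the standard model of $\pi_{w(y)}$, with bit $0$ outside the value classes. It is computable in polynomial time, by an algorithm obtained effectively from $V$.

**Proof of (a).** Let $\pi=\pi_{w(y)}$ and $\pi'=\pi_{w(y')}$. The two graphs differ only in their bits. Each class outside the ruler is a copy of $\Gamma_{R_A}$ for a class $A$ of the diagram. All maps between these classes are composed of restrictions, left multiplications and inverses of left multiplications. Hence, for $\gamma\in\Gamma$, the map $\rho_\gamma:\eta\mapsto\eta\gamma^{-1}$ is an automorphism of the uncolored graph, where $\gamma$ is restricted to $R_A$ and the ruler is fixed.

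For each $A$ there is a set $P(A)\subseteq[m]$ of at most two indices such that $R_A\subseteq R(P(A))$, and such that $\mu\in\Pi(P(A))$ if $A=[\mu]$. It consists of the indices $i,j$ in the name of $A$ and one element of each pair $e,f$ in that name. Copies of $A$ inherit this set, and ruler nodes get the empty set.

Two graphs are $\equiv_k$-equivalent if and only if Duplicator wins the bijective $k$-pebble game on them (Hella, 1996). In each round, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection between the graphs, and Spoiler places the pair on a node and its image. The pebbled pairs must always form a partial isomorphism.

Let $I$ be the union of the sets $P(A)$ over the pebbled classes. Duplicator maintains an element $\gamma\in\Gamma$ such that all pebbled pairs have the form $(\eta,\rho_\gamma\eta)$, and $\gamma\pi$ agrees with $\pi'$ on $\Pi(I)$. This gives a partial isomorphism, because for a pebbled $\eta\in X_{[\mu]}$ we have

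$$(\eta\gamma^{-1}\pi')_\mu=(\eta\gamma^{-1}\gamma\pi)_\mu=(\eta\pi)_\mu .$$

The condition holds initially and is preserved when a pair is lifted. After lifting, for each class $A$ the set $J=I\cup P(A)$ has at most $2k<m$ elements. Apply Lemma A.1 to $\gamma\pi$ and $\pi'$ to obtain $\delta_A$. Duplicator plays the bijection that acts as $\rho_{\delta_A\gamma}$ on each class $A$. If Spoiler chooses a node in $A$, she replaces $\gamma$ by $\delta_A\gamma$. As $\delta_A$ vanishes on $R(I)$, the other pebbled pairs keep the required form. This proves (a).

**The classes $\mathcal K_x$ are closed under $\approx_F$.** Let $G\in\mathcal K_x$ and $H\approx_FG$. After one WL round, the colors of $r_i$ and $r'_i$ determine $i$. After two rounds, each ruler node has a color of its own, and the color of every other node determines its class and its bit. After three rounds, the color of a node determines its number of neighbors in each class. It follows that $H$ is a filling of the same scheme, with the same ruler.

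After $2L+2=2\nu+4$ rounds, the color of an element of a test class determines the bits of its images in the value classes. So $H$ satisfies (M5). Finally, $\hom(F,H)=\hom(F,G)$, so $H$ is good by Lemma B.4. Thus $H\in\mathcal K_x$.

**Proof of (b) and (c).** The union of the classes $\mathcal K_x$ is FO-definable. On the ruler, the order is defined by inclusion of neighborhoods, and BIT is axiomatized by the rule for adding one in binary. A sentence can therefore check the string and its padding, and read off the scheme. Being a filling, (G1), (G2) and (M5) are then universal conditions, each instance of which involves boundedly many classes of bounded size.

Let $\varphi_V$ say that the graph lies in this union and that the following holds: for some choice of one element in each class $[g_{e,1}]$, the bits of the corresponding elements of $[a_{1,1}],\dots,[a_{m,1}]$ have odd sum. This again involves boundedly many nodes.

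By Lemma A.2, any such choice extends to a selection and yields a valid transcript. The sum in question is then the coordinate $w_1$ of the solution $\sum_ia_i$, so it equals $V(x,y)$ for some witness $y$. If $V$ is consistent, this value depends only on $x$. Hence $\varphi_V$ defines the union of those $\mathcal K_x$ for which $x$ has a witness with output $1$. This gives (b), and the closure of each $\mathcal K_x$ gives (c). ∎

## D PROOFS OF THEOREMS 5.1 AND 5.2

*Proof of Theorem 5.1.* Let $\mathcal A_1,\mathcal A_2,\dots$ enumerate the family. For $b\in\{0,1\}$, let $L_b$ contain the tuples $(i,V,x,1^t)$ for which some $y$ makes the following procedure finish within $t$ steps with output $b$:

1. Check that $y$ is a witness for $x$.
2. Construct $G_V(x,y)$.
3. Produce $\mathcal A_i$ and run it on this graph.

Both languages are in NP. They are disjoint by Proposition 4.1(a) and soundness.

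Let $(L'_0,L'_1)$ be any disjoint NP pair. Take a consistent verifier $V$ such that $x\in L'_b$ exactly when $V(x,y)=b$ for some $y$. By Proposition 4.1(c), some $\mathcal A_i$ decides $\varphi_V$ in polynomial time. For this $i$ and $V$, the procedure runs within $q(|x|)$ steps for a polynomial $q$. By Proposition 4.1(b), the map $x\mapsto(i,V,x,1^{q(|x|)})$ sends $L'_b$ into $L_b$. So $(L_0,L_1)$ is complete.

For the last claim, take an intermediate equivalence with $k$ and $F$ as in Definition 2.1. A logic for it is sound for $\equiv_k$. It also decides every $\approx_F$-invariant logical classifier, since these classifiers are invariant under the equivalence and computable in polynomial time. ∎

*Proof of Theorem 5.2.* We have just seen that (1) implies (2). Also, (3) implies (1), because $\approx_F$ is intermediate and arises from a polynomial-time invariant.

Assume (2), with the family $(\mathcal A_i)$, and let $I$ be a polynomial-time invariant. For a machine $\mathcal B$ with a polynomial clock, define a verifier $V_{\mathcal B}$ as follows. On input $x=(1^n,\iota)$, it outputs $\mathcal B(H)$ if $y$ is the padded encoding of an $n$-node graph $H$ with $I(H)=\iota$, and it outputs $\bot$ otherwise.

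Let $\mathcal A_{i,\mathcal B}$ be the machine that, given an $n$-node graph $G$, runs $\mathcal A_i$ on

$$G_{V_{\mathcal B}}\big((1^n,I(G)),\,G\big).$$

These machines run in polynomial time and can be enumerated. They are sound for $I$ by Proposition 4.1(a), which does not require consistency. If $\mathcal B$ decides an $I$-invariant classifier, then $V_{\mathcal B}$ is consistent, so some $\mathcal A_i$ decides $\varphi_{V_{\mathcal B}}$. By Proposition 4.1(b), $\mathcal A_{i,\mathcal B}$ then agrees with $\mathcal B$. This proves (3).

Now suppose that there is a p-optimal proof system. For a clocked machine $\mathcal B$, construct in time polynomial in $n$ a propositional formula $\tau_{\mathcal B,n}$ that is a tautology exactly when $\mathcal B$ is $I$-invariant on $n$-node graphs. For each pair $(\mathcal B,\mathcal P)$ of clocked machines, consider the following machine. On an $n$-node graph $G$, it answers $\mathcal B(G)$ if $\mathcal P(1^n)$ is a proof of $\tau_{\mathcal B,n}$, and it rejects otherwise.

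Each of these machines is sound, because $I$ determines $n$. If $\mathcal B$ is $I$-invariant, p-optimality supplies a $\mathcal P$ that succeeds for all $n$. So (3) holds. The remaining claim is Theorem 5.1. ∎
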